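# On the Efficiency of One Multivariate S-Estimator at Several Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In dimension two or higher, an S-estimator with 50% breakdown point can be made almost fully efficient by fitting its loss function to one elliptical model. We ask what a single loss function can achieve at several models in these dimensions. For finitely many smooth unimodal models, each with light tails or with power tails of infinite variance, we determine exactly when the asymptotic efficiency for location can be arbitrarily close to 100% at all of them at once. For normal and Student models, this is possible if and only if at most one of them has finite variance. We also consider S-estimators with a smooth non-increasing weight function, whose constraint level is below half the maximal loss. Their breakdown point can be raised to 50% at an arbitrarily small relative cost in asymptotic variance for location, uniformly over all unimodal elliptical distributions.

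**Keywords:** Breakdown point, Efficiency robustness, Elliptical distribution, Multivariate location, S-estimator.

## 1 Introduction

S-estimators are a standard tool for the robust estimation of multivariate location and scatter (Davies 1987; Lopuhaä 1989). An S-estimator is specified by a bounded loss function $\rho$ and a constant $b$. Given observations $x_1,\dots,x_n$ in $\mathbb R^p$, it selects the vector $t$ and the positive definite matrix $C$ with smallest determinant among the solutions of

$$\frac1n\sum_{i=1}^n\rho\Big(\sqrt{(x_i-t)^\top C^{-1}(x_i-t)}\Big)=b. \tag{1.1}$$

Its asymptotic breakdown point is 50% when $b=\rho(\infty)/2$.

For $p=1$, Hössjer (1992) showed that a 50% breakdown point limits the Gaussian efficiency to about 33%. Croux, Dehon and Yadine (2011) discovered that no such limit exists for $p\ge2$. They add a steep rise near the origin to a truncated log-likelihood, a device that goes back to Croux (1994) for scale estimation. The resulting loss is computed from the model density, and their theorem concerns that model only. Later studies, such as Maronna and Yohai (2017) and Lopuhaä (2024), examine the efficiency of particular families of loss functions.

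In practice the model density is unknown. We therefore ask whether one pair $(\rho,b)$, fixed in advance, can be almost fully efficient at several models, and what it can guarantee at all the others.

Questions of this type have a long history for other procedures. Compromises between a few given models were studied by Gastwirth (1966) and Morgenthaler and Tukey (1991). Guarantees relative to Gaussian methods are known for rank procedures (Hodges and Lehmann 1956; Chernoff and Savage 1958; Hallin and Paindaveine 2002). High or full efficiency at many models can be reached by selecting or estimating the score function from the data (Hogg 1974; Stone 1975). We know of no corresponding results for S-estimators with a fixed loss.

One would expect a negative answer, since full efficiency requires $\rho'$ to be proportional to the likelihood score. Nevertheless, for every $p\ge2$ there is a single S-estimator of location with 50% breakdown point that is

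- at least 99% efficient at the normal distribution,
- at least 99% efficient at the Cauchy distribution, and
- at least 99% as efficient as the sample mean at every unimodal elliptical distribution.

Any level below 100% may replace 99%. The reason is that (1.1) also determines a scale, and different models can be made to use different parts of the same loss function. This mechanism has a sharp limit. For the normal and the Student distribution with 3 degrees of freedom, the smaller of the two efficiencies stays bounded away from 100%, whatever the loss and the breakdown point.

Section 2 introduces the notation. Section 3 states the results for location, and Section 4 works out an explicit example. Section 5 shows that the shape estimator behaves differently. Proofs are in the Appendix.

## 2 Notations and preliminary results

By affine equivariance it suffices to consider spherical distributions centered at zero. Let $\mathcal U_p$ be the class of distributions $H$ on $\mathbb R^p$ with a density $f(\|x\|)$, where $f$ is non-increasing. For $X\sim H$, write $R=\|X\|$, and let $G$ be the distribution function of $R$. By Khinchine's representation, $H$ is a mixture of uniform distributions on centered balls. Hence we may write

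$$R=UZ, \tag{2.1}$$

with $U$ and $Z$ independent. Here $Z$ has density $pz^{p-1}$ on $(0,1)$, and $U$ has law $-\omega_pu^p\,df(u)$, where $\omega_p$ is the volume of the unit ball.

Throughout, an S-estimator is a pair $(\rho,b)$ with $0<b<\rho(\infty)$, where $\rho$ satisfies the condition used by Croux et al. (2011):

**(A)** $\rho(0)=0$, and $\rho$ is non-decreasing, absolutely continuous with bounded derivative $\psi$, and constant on some interval $[c,\infty)$.

The weight function is $w(r)=\psi(r)/r$. We call $\rho$ *regular* if $w$ extends to a continuously differentiable function on $[0,\infty)$ that is positive on $[0,c)$ and zero on $[c,\infty)$. A sum of regular losses is regular. An example is the Biweight loss $\beta$, with weight function $\chi(r)=(1-r^2)_+^2$.

The asymptotic breakdown point equals $\min\{b/\rho(\infty),\,1-b/\rho(\infty)\}$. The constant $b$ is part of the estimator and is not readjusted to the model. The *scale* of $(\rho,b)$ at $H$ is the solution $s$ of

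$$E[\rho(R/s)]=b. \tag{2.2}$$

The solution exists and is unique. Indeed, $\bar\rho(u)=E[\rho(uZ)]$ rises continuously from $0$ to $\rho(\infty)$. It is strictly increasing wherever it is positive, because $\bar\rho'(u)=p\{\rho(u)-\bar\rho(u)\}/u$.

The S-estimator estimates $(0,s^2I_p)$. The asymptotic variance of each coordinate of its location part (Davies 1987; Lopuhaä 1989) can be written, using (2.1), as

$$ASV(\rho,b;H)=\frac{E[R^2w^2(R/s)]}{p\,(E[w(U/s)])^2}. \tag{2.3}$$

All our statements on location concern this quantity. For a regular loss, a positive denominator means that $f$ has a point of decrease at which $\rho(\cdot/s)$ increases. This is Davies' condition for Fisher consistency, and it holds for the estimators constructed in Theorems 1–3 at all the models considered there. The sample mean has asymptotic variance $E[R^2]/p$.

For comparisons with maximum likelihood, we use the score $\Lambda=-f'/f$ and two conditions on the model.

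**(B)** $f(r)=g(r^2)$, where $g$ is twice continuously differentiable on $[0,\infty)$, with $g>0$ and $g'<0$. Moreover $E[\Lambda^2(R)]<\infty$.

**(C)** The model is either *light*, meaning that $\liminf_{r\to\infty}r\Lambda(r)>p+2$, or *heavy with index* $\nu\in(0,2]$, meaning that $r^{p+\nu}f(r)$ has a finite positive limit as $r\to\infty$.

The normal and Student distributions satisfy (B) and (C). The normal is light, and so is the Student distribution with $\nu>2$ degrees of freedom. For $\nu\le2$ the Student distribution is heavy with index $\nu$.

Under (B) we have $E[\psi(R/s)\Lambda(R)]=(p/s)E[w(U/s)]$, and the information bound is $p/E[\Lambda^2(R)]$. The efficiency is therefore

$$\mathrm{Eff}(\rho,b;H)=\frac{(E[\psi(R/s)\Lambda(R)])^2}{E[\psi^2(R/s)]\,E[\Lambda^2(R)]}, \tag{2.4}$$

the squared cosine of the angle between $\psi(\cdot/s)$ and $\Lambda$ in $L^2(G)$.

## 3 S-estimators of Location at Several Models

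Our first result identifies the finite families of models that one loss function can serve.

**Theorem 1** *Let $p\ge2$. Let $H_1,\dots,H_m$ satisfy (B) and (C), and suppose that no two of them differ only by a change of scale. The following statements are equivalent.*

*(i) For every $\delta>0$, some S-estimator has efficiency larger than $1-\delta$ at each of $H_1,\dots,H_m$.*

*(ii) For every $\delta>0$, some S-estimator with a regular loss and a 50% breakdown point has efficiency larger than $1-\delta$ at each of $H_1,\dots,H_m$.*

*(iii) At most one of the models is light, and the heavy models have pairwise distinct indices.*

The case $m=1$ is the phenomenon found by Croux et al. (2011). For Student distributions with $\infty\ge\nu_1>\nu_2>\dots>\nu_m>0$, where $\nu=\infty$ stands for the normal, condition (iii) reads $\nu_2\le2$.

The construction adds two terms to the loss for each new model. The first is a miniature copy of the truncated log-likelihood of that model, placed so close to the origin that the earlier models hardly notice it. The second is a very flat and very wide Biweight loss, which only the heavier tail of the new model notices. That tail drives the scale (2.2) up until the bulk of the new model falls on the miniature copy. When $E[R^2]=\infty$, the second term can change $E[\rho(R/s)]$ by a fixed amount while changing $\psi(R/s)$ arbitrarily little in $L^2$. For a light model this cannot be done.

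Efficiency at finitely many models says nothing about the remaining ones. The optimal losses of Croux et al. (2011) vanish near the origin, and this has the following consequence.

**Proposition 1** *If $\rho$ vanishes on $[0,a]$ for some $a>0$, then the ratio of $ASV(\rho,b;H)$ to $E[R^2]/p$ is unbounded over the distributions $H\in\mathcal U_p$ with finite variance.*

A high breakdown point does not require such behavior. With a suitable profile for the rise near the origin, it costs almost no efficiency at any unimodal model.

**Theorem 2** *Let $p\ge2$. Let $\rho_0$ be a regular loss with non-increasing weight function, and let $0<b_0<\rho_0(\infty)/2$. For every $\delta>0$ there is an S-estimator $(\rho,b)$ with a regular loss, a non-increasing weight function and a 50% breakdown point, such that*

$$ASV(\rho,b;H)\le(1+\delta)\,ASV(\rho_0,b_0;H)\qquad\text{for all }H\in\mathcal U_p.$$

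No moment, smoothness or boundedness condition is imposed on the density of $H$. For instance, the benchmark $(\rho_0,b_0)$ may be the Biweight S-estimator with $b_0/\rho_0(\infty)=1\%$. The theorem is false for $p=1$, by the bound of Hössjer (1992).

The two constructions can be combined, which gives the estimator announced in the introduction.

**Theorem 3** *Let $p\ge2$ and $\delta>0$, and fix finitely many Student distributions with degrees of freedom in $(0,2]$. There is an S-estimator with a regular loss, a non-increasing weight function and a 50% breakdown point, whose efficiency exceeds $1-\delta$ at the normal and at each of these Student distributions, and which satisfies*

$$ASV(\rho,b;H)\le(1+\delta)\,E[R^2]/p\qquad\text{for all }H\in\mathcal U_p.$$

## 4 Numerical Illustration

Take $p=2$. The normal model has $\Lambda_1(r)=r$ and $E[\Lambda_1^2]=2$. The Cauchy model has $1-G_2(r)=(1+r^2)^{-1/2}$, $\Lambda_2(r)=3r/(1+r^2)$ and $E[\Lambda_2^2]=6/5$. To keep the integrals elementary we use sharp cut-offs, which (A) allows. With $N=10^4$ and $K=10^8$, let

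$$\psi(r)=r\,1\{r\le4\}+\Lambda_2(Nr)\,1\{Nr\le10\}+\tau r\,1\{r\le K\}. \tag{4.1}$$

We require the scale to be $1$ at the normal and $N$ at the Cauchy. By (2.2), these are two linear equations in $b$ and $\tau$. At the Cauchy model, $E[\min(R^2,L^2)]=2(\sqrt{1+L^2}-1)$. It follows that both $b$ and $10^4\tau$ lie between $0.99$ and $1.01$.

The efficiency is at least $1-\|\psi(\cdot/s)-\Lambda\|^2/\|\Lambda\|^2$, with norms in $L^2(G)$. Table 1 bounds the contribution of each term of (4.1) to $\|\psi(\cdot/s)-\Lambda\|$. The Cauchy row uses $G_2'(r)\le r^{-2}$ and $\Lambda_2(r)\le3/r$.

Table 1: Upper bounds on the contributions of the three terms of (4.1), and the resulting lower bounds on the efficiency. The likelihood score is subtracted from the starred term.

| Model | First term | Second term | Third term | Efficiency |
|---|---|---|---|---|
| Normal, $s=1$ | $\sqrt{18e^{-8}}\le0.078^{*}$ | $1.5\sqrt{50}/N\le0.002$ | $\tau\sqrt2\le0.001$ | $\ge0.996$ |
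| Cauchy, $s=N$ | $\sqrt{4/N}=0.020$ | $\sqrt{0.003}\le0.055^{*}$ | $\tau\sqrt{K/N}\le0.011$ | $\ge0.993$ |

Both efficiencies exceed 99%. The breakdown point of this estimator is only about $2\cdot10^{-12}$. Adding the loss of Lemma 1, as in Step 3 of the proof of Theorem 1, raises it to 50% and keeps both efficiencies above 99%.

## 5 Discussion

At a single model, Croux et al. (2011) found high efficiency easier to reach for the shape matrix than for location. With several models the situation is reversed. In the notation (2.1), the asymptotic variance of an off-diagonal element of the shape estimator (Lopuhaä 1989) is

$$\frac{(p+2)\,E[R^2\psi^2(R/s)]}{p\,(E[U\psi(U/s)])^2}. \tag{5.1}$$

The sample covariance matrix corresponds to $\psi(r)=r$. The shape efficiency is the squared cosine of the angle between $\psi(\cdot/s)$ and $\Lambda$ in $L^2(r^2dG)$.

**Proposition 2** *Let $p\ge2$.*

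*(i) Suppose that two models satisfy (B), (C) and $E[R^2\Lambda^2(R)]<\infty$, and do not differ only by a change of scale. Then the shape efficiency of an S-estimator cannot be arbitrarily close to 100% at both.*

*(ii) For every S-estimator with a regular loss, the ratio of (5.1) to its value for the sample covariance matrix is unbounded over the distributions in $\mathcal U_p$ with finite fourth moments.*

Our results describe what the class of S-estimators can and cannot do, and the losses we construct are not meant for routine use. Their tuning constants span many orders of magnitude, so very large samples may be needed before (2.3) applies. The uniformity in Theorems 2 and 3 concerns the asymptotic variance, not the speed of convergence to it. We also make no claim about the bias under contamination. It remains open to compute the best efficiency that one loss can attain at two given light models, which by Theorem 1 is strictly below 100%.

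## A Appendix

The first lemma provides the rise near the origin. Its profile is a smoothed version of $-\log\log(1/r)$, the classical example of an unbounded function with square integrable gradient in the plane. Its effects on the numerator of (2.3) and on the scale equation are both controlled by its contribution to the denominator.

**Lemma 1** *Let $p\ge2$, $M>0$ and $0<k\le1$. There is a regular loss $\zeta$, with $\zeta(\infty)=M$ and non-increasing weight function $v$, such that for every $H\in\mathcal U_p$*

$$E[\zeta'(R)^2]\le pk(1+B_1),\qquad (M-E[\zeta(R)])^2\le pk(1+B_1), \tag{A.1}$$

*where $B_1=E[v(U)]$. If $f$ is bounded, then $B_1\le k\,\omega_pf(0)$.*

*Proof.* For $0<z\le1$ put

$$h_*(z)=\frac1{z\log(e/z)},\qquad h(z)=(1-z)^2h_*(z),$$

and for $z>1$ put $h_*(z)=1$ and $h(z)=0$. Then $h$ is non-increasing and continuously differentiable, $h\le h_*\le h+2$, and $\int_0^1h=\infty$. Choose $a\in(0,1)$ such that $\frac k2\int_{a^2}^1h=M$, and define

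$$v(r)=k\,h(r^2+a^2),\qquad \zeta(r)=\frac k2\int_{a^2}^{r^2+a^2}h(z)\,dz .$$

Since $v(u)\le ku^{-2}1\{u<1\}\le ku^{-p}$ and $E[U^{-p}]\le\omega_pf(0)$, the last assertion holds.

To prove (A.1), fix $u>0$ and write $y=u^2+a^2$ and $y_1=\min(y,1)$. Note that $kh_*(y)\le v(u)+2$. Because $p\ge2$, we have $(r/u)^p\le r^2/u^2\le(r^2+a^2)/y$ for $r\le u$. Therefore

$$E[\zeta'(uZ)^2]=pk^2\int_0^uh^2(r^2+a^2)\Big(\frac ru\Big)^pr\,dr\le\frac{pk^2}{2y}\int_0^{y_1}\frac{dz}{z\log^2(e/z)}\le\frac{pk^2}2h_*(y)\le pk\{1+v(u)\}.$$

Integrating over the law of $U$ gives the first inequality.

Next let $L=\log(e/y_1)\ge1$, so that $h_*(y)=e^{L-1}/L$. Since $u^2Z^2+a^2\ge y_1Z^2$,

$$0\le M-\zeta(uZ)\le\frac k2\int_{y_1Z^2}^1h_*(z)\,dz=\frac k2\log(L-2\log Z).$$

We have $E[-2\log Z]=2/p\le1$ and $L^3\le4e^{L-1}$. Jensen's inequality thus yields

$$M-E[\zeta(uZ)]\le\frac k2\log(1+L)\le\frac{kL}2\le k\sqrt{h_*(y)}\le\sqrt{k\{v(u)+2\}}.$$

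Integrating over $U$ and using Jensen's inequality again, we get $(M-E[\zeta(R)])^2\le k(B_1+2)\le pk(1+B_1)$. □

**Lemma 2** *Let $H$ satisfy (B), and let $(\rho,b)$ be an S-estimator with $\psi$ continuous almost everywhere. Let $(\rho_n,b_n)$ be S-estimators such that, uniformly for $\sigma$ in compact subsets of $(0,\infty)$,*

$$E[(\rho_n-\rho)(R/\sigma)]-(b_n-b)\to0,\qquad E[(\psi_n-\psi)^2(R/\sigma)]\to0.$$

*Then $\mathrm{Eff}(\rho_n,b_n;H)\to\mathrm{Eff}(\rho,b;H)$.*

*Proof.* Let $s_n$ and $s$ be the scales. The non-increasing functions $\sigma\mapsto E[\rho_n(R/\sigma)]-b_n$ converge to a function that is positive for $\sigma<s$ and negative for $\sigma>s$. Hence $s_n\to s$. By assumption, $\psi_n(R/s_n)-\psi(R/s_n)\to0$ in $L^2$. By bounded convergence, $\psi(R/s_n)\to\psi(R/s)$ in $L^2$. The result follows from (2.4). □

## B Appendix

An index $j$ on $R$, $G$, $f$ or $\Lambda$ refers to the model $H_j$. The Biweight loss $\beta(r)=\{1-(1-r^2)_+^3\}/6$ satisfies

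$$\tfrac16\min(r^2,1)\le\beta(r)\le\tfrac12\min(r^2,1),\qquad \beta'(r)^2\le\min(r^2,1). \tag{B.1}$$

*Proof of Theorem 1.* Clearly (ii) implies (i).

**(iii) implies (ii).** Put the light model first, if there is one, and order the heavy models by decreasing index. Let $T_j(K)=E[\min(R_j^2,K^2)]$. For a light model, $f(r)=O(r^{-q})$ for some $q>p+2$, so $T_j$ is bounded. For a heavy model, $T_j(K)$ is of exact order $\log K$ if $\nu=2$, and $K^{2-\nu}$ if $\nu<2$. Hence, as $K\to\infty$,

$$T_j(K)\to\infty\quad\text{and}\quad T_i(K)/T_j(K)\to0\qquad\text{for }1\le i<j. \tag{B.2}$$

Let $\phi_j$ be the regular loss with derivative $\Lambda_j(r)\chi(r/c_j)$. As $c_j\to\infty$, this derivative tends to $\Lambda_j$ in $L^2(G_j)$. Take $c_j$ so large that its squared cosine with $\Lambda_j$ exceeds $1-\delta$.

As $c_1\to\infty$ we have $\phi_1(\infty)\to\int_0^\infty\Lambda_1=\infty$, while $\phi_1(r)\le\log\{f_1(0)/f_1(r)\}$. By bounded convergence, $E[\phi_1(R_1)]/\phi_1(\infty)\to0$. We may therefore assume that

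$$b:=E[\phi_1(R_1)]<\phi_1(\infty)/2 .$$

The estimator $(\phi_1,b)$ has scale $1$ and efficiency above $1-\delta$ at $H_1$.

We proceed by induction, keeping $b$ fixed. Suppose that $\rho$ is regular, that $\rho(\infty)>2b$, and that $(\rho,b)$ has efficiency above $1-\delta$ at $H_1,\dots,H_{j-1}$. Steps 1 and 2 extend this to $H_j$.

*Step 1.* Fix any $\xi>0$, and for $N\ge1$ set

$$\tilde\rho(r)=\rho(r)+\frac\xi N\,\phi_j(Nr).$$

As $N\to\infty$, the added term tends to zero uniformly. Its derivative is uniformly bounded and vanishes for $r\ge c_j/N$. By Lemma 2, the efficiencies of $(\tilde\rho,b)$ at $H_1,\dots,H_{j-1}$ exceed $1-\delta$ for large $N$. Moreover, since $\psi$ is bounded and continuous with $\psi(0)=0$,

$$\tilde\psi(R_j/N)=\psi(R_j/N)+\xi\phi_j'(R_j)\longrightarrow\xi\phi_j'(R_j)\quad\text{in }L^2,$$

and $E[\tilde\rho(R_j/N)]\to0$. Fix $N$ so large that, in addition, the squared cosine of $\tilde\psi(\cdot/N)$ and $\Lambda_j$ in $L^2(G_j)$ exceeds $1-\delta$, and $E[\tilde\rho(R_j/N)]<b$.

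*Step 2.* For $K>0$ set

$$\rho_K(r)=\tilde\rho(r)+\tau K^2\beta(r/K),\qquad \tau=\frac{b-E[\tilde\rho(R_j/N)]}{K^2\,E[\beta(R_j/(NK))]}>0 .$$

The scale of $(\rho_K,b)$ at $H_j$ is then exactly $N$. By (B.1) and $N\ge1$,

$$\tau\le 6bN^2/T_j(K). \tag{B.3}$$

Again by (B.1), for every $i$ and every $\sigma>0$,

$$0\le E[(\rho_K-\tilde\rho)(R_i/\sigma)]\le\tau\max(1,\sigma^{-2})\,T_i(K),$$

$$E[(\psi_K-\tilde\psi)^2(R_i/\sigma)]\le\tau^2\max(1,\sigma^{-2})\,T_i(K).$$

Let $K\to\infty$. For $i<j$, both bounds tend to zero by (B.2) and (B.3), so Lemma 2 applies. For $i=j$ and $\sigma=N$, the second bound is at most $36b^2N^4/T_j(K)$, which also tends to zero. Thus, for large $K$, the efficiency of $(\rho_K,b)$ exceeds $1-\delta$ at each of $H_1,\dots,H_j$. Since $\rho_K$ is regular and $\rho_K(\infty)>2b$, the induction step is complete.

*Step 3.* Let $\rho$ be the loss obtained after all $m$ models have been treated. Put $M=\rho(\infty)-2b$, and take $\zeta$ from Lemma 1. The estimator $(\rho+\zeta,\,b+M)$ has a 50% breakdown point, because $\rho(\infty)+M=2(b+M)$. Apply Lemma 1 to the law of $X/\sigma$ with $X\sim H_j$, whose density is bounded by $\sigma^pf_j(0)$. As $k\to0$, this verifies the assumptions of Lemma 2. For small $k$, all $m$ efficiencies therefore remain above $1-\delta$.

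**(i) implies (iii).** Suppose that $H_1$ and $H_2$ are both light, or both heavy with the same index, and that the efficiency of $(\rho_n,b_n)$ tends to $1$ at both. We show that they differ only by a change of scale.

Let $s_{jn}$ be the scale at $H_j$. By (2.4), there are $\lambda_{jn}>0$ such that $\lambda_{jn}\psi_n(\cdot/s_{jn})\to\Lambda_j$ in $L^2(G_j)$. Define the non-decreasing functions

$$L_{jn}(r)=\lambda_{jn}s_{jn}\{\rho_n(r/s_{jn})-b_n\}.$$

Then $E[L_{jn}(R_j)]=0$, and $L_{jn}'\to\Lambda_j$ in $L^2(G_j)$. With $\sigma_n=s_{1n}/s_{2n}$ and suitable $\gamma_n>0$, we also have

$$L_{2n}(r)=\gamma_nL_{1n}(\sigma_nr). \tag{B.4}$$

Write $\ell_j=-\log f_j$. Since $G_j'$ is continuous and positive on $(0,\infty)$,

$$L_{jn}(r)-L_{jn}(1)\to\ell_j(r)-\ell_j(1)\quad\text{locally uniformly on }(0,\infty). \tag{B.5}$$

We first prove that $\sigma_n$ stays away from $0$ and $\infty$.

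*Light models.* For a light model,

$$J=\int_0^\infty\frac{(G(t)-1\{t>1\})^2}{G'(t)}\,dt<\infty. \tag{B.6}$$

Indeed, the integrand is $O(t^{p+1})$ near zero. For some $q>p+2$, the function $t^qf(t)$ is eventually non-increasing, so $1-G(t)\le tG'(t)/(q-p)$ for large $t$. The integrand is thus $O(t^2G'(t))=O(t^{p+1-q})$ at infinity.

If $\varphi$ is locally absolutely continuous with $\varphi'\in L^2(G)$, then Fubini's theorem and the Cauchy–Schwarz inequality show that $\varphi(R)$ is integrable and

$$\big|\varphi(1)-E[\varphi(R)]\big|=\Big|\int_0^\infty\varphi'(t)\,(G(t)-1\{t>1\})\,dt\Big|\le\sqrt J\,\|\varphi'\|_{L^2(G)}.$$

Apply this to $\varphi=L_{jn}-\ell_j$. Together with (B.5), it shows that $L_{jn}$ converges locally uniformly to

$$L_j:=\ell_j-E[\ell_j(R_j)].$$

The function $L_j$ is continuous and strictly increasing, with mean zero. It therefore has a unique zero $r_j\in(0,\infty)$. Choose $t_n$ with $\rho_n(t_n)=b_n$. Then $s_{jn}t_n$ is a zero of the monotone function $L_{jn}$, so $s_{jn}t_n\to r_j$. Hence $\sigma_n\to r_1/r_2$.

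*Heavy models with the same index $\nu$.* Here $G_j(r)/r^p$ has a finite positive limit at zero, and $r^\nu\{1-G_j(r)\}$ has one at infinity. The ratio of quantile functions $G_2^{-1}/G_1^{-1}$ therefore lies between $1/Q$ and $Q$, for some constant $Q$. It follows that

$$b_n=E[\rho_n(R_2/s_{2n})]\le E[\rho_n(QR_1/s_{2n})],$$

which implies $s_{2n}\le Qs_{1n}$. By symmetry, $1/Q\le\sigma_n\le Q$.

*Conclusion.* In both cases, $\sigma_n\to\sigma\in(0,\infty)$ along a subsequence. Take increments between $1$ and $r$ in (B.4), and use (B.5). The choice $r=2$ shows that $\gamma_n\to\gamma\in(0,\infty)$. For general $r$ we then obtain

$$f_2(r)=\text{const}\cdot f_1(\sigma r)^\gamma .$$

It remains to prove that $\gamma=1$. In the heavy case, comparing tails gives $p+\nu=\gamma(p+\nu)$, so $\gamma=1$.

In the light case, (B.4) gives $L_2(r)=\gamma L_1(\sigma r)$, so that $E[L_1(\sigma R_2)]=0$. The law of $\sigma R_2$ has a density with respect to $G_1$ proportional to $e^{(1-\gamma)L_1}$. Since also $E[L_1(R_1)]=0$, we get

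$$E\big[L_1(R_1)\{e^{(1-\gamma)L_1(R_1)}-1\}\big]=0.$$

If $\gamma\ne1$, the integrand has almost surely the strict sign of $1-\gamma$, which is impossible. □

*Proof of Proposition 1.* Choose $0<u_1<a$, and $u_2>c$ with $\bar\rho(u_2)>b$. Consider a mixture of the standard normal distribution, with weight $\alpha$, and the uniform distributions on the balls of radii $u_1$ and $u_2$. For small $\alpha$, the last two weights can be chosen such that $s=1$. As $\alpha\to0$, the weight of the larger ball tends to $b/\bar\rho(u_2)\in(0,1)$. The numerator of (2.3) then has a positive limit, and $E[R^2]$ stays bounded. However, $w$ vanishes near $u_1$ and near $u_2$, so $E[w(U)]=O(\alpha)$. □

*Proof of Theorem 2.* Multiplying $\rho_0$ and $b_0$ by a constant, we may assume that $w_0(0)=1$. Let $c$ be the cut-off point of $w_0$, and put $d=\rho_0(\infty)/2$. We first choose constants that do not depend on $H$.

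The function $\bar\rho_0$ is an increasing homeomorphism from $[0,\infty)$ onto $[0,2d)$. Hence $\varphi=w_0\circ\bar\rho_0^{-1}$ is continuous and non-increasing, and it vanishes exactly on $[\bar\rho_0(c),2d)$. In particular, it is uniformly continuous. Since $w_0$ is non-increasing, so is $\rho_0(r)/r^2$, and

$$\bar\rho_0(c)\ge2d\,E[Z^2]=\frac{2dp}{p+2}\ge d .$$

Put $x_0=(b_0+d)/2$ and $\eta=(1-b_0/x_0)\varphi(x_0)$, so that $\eta>0$. Let $s_0$ be the scale of $(\rho_0,b_0)$ at any $H\in\mathcal U_p$. Then $E[\bar\rho_0(U/s_0)]=b_0$, and Markov's inequality gives

$$\eta\le B_0:=E[w_0(U/s_0)]\le1. \tag{B.7}$$

Take $\theta\in(0,1)$ with $(1+\theta)^2/(1-\theta)^2\le1+\delta$. Since $\varphi$ is bounded and uniformly continuous, there is a constant $Q$ such that

$$|\varphi(x)-\varphi(y)|\le\theta\eta/2+Q|x-y|\qquad\text{for all }x,y\in[0,2d). \tag{B.8}$$

Choose $\kappa\in(0,d-b_0)$ with $2Q\kappa\le\theta\eta/2$. Then choose $k\in(0,1]$ with

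$$\sqrt{2pk}\le\min(\kappa,\ \theta\kappa/c). \tag{B.9}$$

Let $M=2(d-b_0-\kappa)$, take $\zeta$ from Lemma 1, and define

$$\rho=\rho_0+\zeta,\qquad b=b_0+\kappa+M.$$

This loss is regular, its weight function $w=w_0+v$ is non-increasing, and $\rho(\infty)=2b$.

Now fix $H\in\mathcal U_p$. Rescaling $H$ does not change the ratio of the two variances, so we may assume that $(\rho,b)$ has scale $1$. Put

$$A_0=E[R^2w_0^2(R/s_0)],\qquad A=E[R^2w^2(R)],\qquad B=E[w(U)]=E[w_0(U)]+B_1 .$$

By (2.3), it suffices to bound $\sqrt A/B$ by $(1+\theta)(1-\theta)^{-1}\sqrt{A_0}/B_0$.

With $D=M-E[\zeta(R)]\ge0$, the two scale equations give

$$E[\rho_0(R)]-E[\rho_0(R/s_0)]=\kappa+D. \tag{B.10}$$

In particular $s_0>1$. Since $w_0$ is non-increasing and vanishes beyond $c$,

$$\rho_0(r)-\rho_0(r/s_0)=\int_{r/s_0}^rt\,w_0(t)\,dt\le c\,r\,w_0(r/s_0).$$

Hence (B.10) implies $\kappa\le c\sqrt{A_0}$. Also $w_0(R)\le w_0(R/s_0)$. Minkowski's inequality, (A.1) and (B.9) now yield

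$$\sqrt A\le\sqrt{A_0}+\sqrt{pk(1+B_1)}\le\sqrt{A_0}\,\Big(1+\theta\sqrt{(1+B_1)/2}\Big). \tag{B.11}$$

Suppose first that $B_1>1$. Then (B.11) gives $\sqrt A\le(1+\theta)B_1\sqrt{A_0}$, while $B\ge B_1\ge B_1B_0$. The required bound follows.

Suppose next that $B_1\le1$. Then (B.11) gives $\sqrt A\le(1+\theta)\sqrt{A_0}$. By (A.1) and (B.9) we have $D\le\kappa$. Since $s_0>1$, equation (B.10) shows that

$$E\big|\bar\rho_0(U)-\bar\rho_0(U/s_0)\big|=\kappa+D\le2\kappa .$$

From (B.8) and (B.7) we conclude that

$$B\ge E[w_0(U)]\ge B_0-\theta\eta\ge(1-\theta)B_0 ,$$

and the required bound follows again. □

*Proof of Theorem 3.* Fix $\theta\in(0,1/4)$. Carry out the induction in the proof of Theorem 1, without Step 3, with $\theta$ in place of $\delta$ and with $H_1$ the standard normal distribution.

The first loss is $\phi_1(r)=c_1^2\beta(r/c_1)$, and $b$ increases to $p/2$ as $c_1\to\infty$. Take $c_1$ so large that, in addition, $b\ge1/2$ and $c_1^2\ge12p/\theta$. For a Student model, $\Lambda(r)/r=(p+\nu)/(\nu+r^2)$ is decreasing. All terms of the resulting loss $\rho$ therefore have non-increasing weight functions.

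In Step 1 the constant $\xi$ is arbitrary, and in Step 2 we have $\tau\to0$ as $K\to\infty$. We can thus arrange that the sum of all terms added in Step 1, the derivative of this sum, and the sum of the coefficients $\tau$ are each at most $\theta$. Then

$$\phi_1(r)\le\rho(r)\le\theta+\frac{1+\theta}2r^2,\qquad \psi(r)\le\theta+(1+\theta)r,\qquad w(r)\ge\chi(r/c_1).$$

Let $H\in\mathcal U_p$ have finite variance, and rescale it so that $s=1$. From $E[\rho(R)]=b\ge1/2$ we get $E[R^2]\ge1/4$, and hence

$$\sqrt{E[\psi^2(R)]}\le(1+3\theta)\sqrt{E[R^2]} .$$

By (B.1) and $E[Z^2]\ge1/2$, we have $1-\chi(t)\le2\min(t^2,1)\le24\,E[\beta(tZ)]$. Therefore

$$1-E[w(U)]\le24\,E[\beta(R/c_1)]\le24b/c_1^2\le\theta .$$

It follows that $ASV(\rho,b;H)\le(1+3\theta)^2(1-\theta)^{-2}E[R^2]/p$.

Finally, apply Theorem 2 to $(\rho,b)$, with $\theta$ in place of $\delta$. This raises the breakdown point to 50% and multiplies every asymptotic variance by at most $1+\theta$. Taking $\theta$ small completes the proof. □

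*Proof of Proposition 2.* (i) Repeat the proof that (i) implies (iii) in Theorem 1, with $L^2(t^2dG)$ in place of $L^2(G)$. The denominator in (B.6) becomes $t^2G'(t)$, and the integrand is then $O(t^{p-1})$ near zero. At infinity it is $O(G'(t))$, because $1-G(t)=O(tG'(t))$ for light and heavy models alike. The integral is thus finite for both kinds of model. The argument for light models used their tails only through (B.6), so it now applies to any two models. It shows that they differ only by a change of scale.

(ii) Use the mixtures from the proof of Proposition 1, again with weights such that $s=1$, and let both $\alpha$ and $u_1$ tend to zero. Then $E[U\psi(U)]\le u_1\sup\psi+O(\alpha)\to0$. The weight of the larger ball tends to $b/\bar\rho(u_2)>0$, so the numerator of (5.1) has a positive limit. For the sample covariance matrix, (5.1) equals $pE[R^4]/\{(p+2)(E[R^2])^2\}$, which stays bounded. □
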